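# The Minimax Limit Law of the Uniform Error for Densities with Hölder Exponent below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic minimax distribution of the uniform error for densities on $[0,1]$ that are bounded away from zero and lie in a known Hölder class with exponent $0<\beta<1$. It is a Gumbel law, and one estimator attains it for all bounded continuous monotone losses. The location of the law involves a constant $c_\beta$, the largest spectral radius per unit length in a family of constrained spin systems. The same constant governs Gaussian white noise. For $\beta\ge 2/5$ we express $c_\beta$ through the ground state energy of the PXP spin chain, and for smaller $\beta$ we bound it within a factor 2. Bumps with independent signs attain $c_\beta$ if and only if $\beta\ge\beta_c$, where the critical exponent $\beta_c\in(2/5,1/2)$ is determined by that energy.

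## 1 Introduction

The exact constant of the minimax risk in the uniform norm is due to Korostelev [11] for Gaussian regression, to Donoho [7] for white noise, and to Korostelev and Nussbaum [12] for density estimation. It has since been obtained for anisotropic classes (Bertin [2]) and random designs (Gaïffas [9]). In all these results the limiting risk is the value of the loss function at a single point. They are laws of large numbers, whereas the parametric bound of Hájek and Le Cam identifies an optimal distribution.

Limit laws for the uniform deviation of particular estimators are classical (Bickel and Rosenblatt [4]). There the bias is removed or negligible, and no comparison is made with other estimators. We know of no published minimax limit law for this loss. Our aim is to find it for the classes of [12] with $0<\beta<1$. This includes the range $\beta\le1/2$, where asymptotic equivalence with white noise fails (Brown and Zhang [5]).

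Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. For $0<\beta<1$, $L>0$ and $0<b<1$, assume that $f$ belongs to
$$\Sigma=\Big\{f:\ \int_0^1f=1,\quad f\ge b,\quad |f(x)-f(y)|\le L|x-y|^\beta\Big\}.$$
The largest value $B_*$ taken by a member of $\Sigma$ is the number for which $f_*(x)=\max(b,B_*-Lx^\beta)$ has integral one. Put
$$x_*=\min\{1,((B_*-b)/L)^{1/\beta}\},\qquad p=\frac1{2\beta+1},\qquad U(x)=(1-|x|^\beta)_+ .$$
Writing $\|\cdot\|$ for the $L_2$-norm, we have $\|U\|^2=4\beta^2p/(\beta+1)$. According to [12], the minimax error is asymptotic to $C_0\psi_n$, where
$$\psi_n=\Big(\frac{\log n}{n}\Big)^{\beta p},\qquad C_0=\Big(\frac{B_*L^{1/\beta}(\beta+1)}{2\beta^2}\Big)^{\beta p}.$$

One more constant is needed. A *configuration* consists of sites $x_1,\dots,x_k\in\mathbb R$ and levels $a_1,\dots,a_k\in\mathbb R$ such that, for $i\ne j$,
$$|x_i-x_j|\ge2,\qquad |a_i-a_j|\le(|x_i-x_j|-1)^\beta-1. \tag{1}$$
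Its set of *allowed signs* is
$$\Omega=\{\omega\in\{-1,1\}^k:\ |a_i+\omega_i-a_j-\omega_j|\le|x_i-x_j|^\beta\ \text{ for all }i,j\}. \tag{2}$$
Join two elements of $\Omega$ if they differ in one coordinate. Let $\rho(\ell)$ be the largest spectral radius of the resulting graph over all configurations with sites in $[0,\ell]$.

Split the sites into two groups. The adjacency matrix is then a sum of two matrices, each a direct sum of adjacency matrices of subgraphs of the graph of one group. Hence $\rho$ is subadditive, and we may define
$$c_\beta=\lim_{\ell\to\infty}\rho(\ell)/\ell=\inf_{\ell>0}\rho(\ell)/\ell. \tag{3}$$
Equal levels and spacing $2^{1/\beta}$ leave all signs free, so $c_\beta\ge2^{-1/\beta}$. Finally put
$$D=\sqrt{2/\pi}\;c_\beta\,e^{\beta-1}x_*^{1-\beta}\,\frac{B_*}{L}\Big(\frac{L^2\|U\|^2}{B_*}\Big)^{p},$$
and standardize the error of an estimator $\hat f_n$ by
$$Z_n=\frac{\log n}{\beta}\Big(\frac{\|\hat f_n-f\|_\infty}{C_0\psi_n}-1\Big)+\Big(\frac32+p\Big)\log(2p\log n)-\log D. \tag{4}$$
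Let $G$ have the Gumbel law, $P(G\le z)=\exp(-e^{-z})$.

**Theorem 1.** *Let $0<\beta<1$, $L>0$ and $0<b<1$. For every bounded, continuous, nondecreasing function $w$ on $\mathbb R$,*
$$\lim_{n\to\infty}\ \inf_{\hat f_n}\ \sup_{f\in\Sigma}E_f\,w(Z_n)=E\,w(G).$$
*The limit is attained by a sequence of estimators that depends on $\beta,L,b$ but not on $w$.*

Section 2 contains two preliminary results. Section 3 proves Theorem 1 and its white noise counterpart, in which the same $c_\beta$ appears. Section 4 studies $c_\beta$, and shows in particular that $c_\beta=2^{-1/\beta}$ for $1/2\le\beta<1$.

Both ingredients of the first order theory have to be modified. The optimal kernel estimator misses the bound for every $\beta<1$, and we add a nonlinear correction to it. Bumps with independent signs, as in [11] and [12], give too small a lower bound below a critical exponent. We draw the signs from the squared principal eigenvector of the graph (2). Squared eigenfunctions are familiar as least favorable priors for a bounded normal mean (Bickel [3]).

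## 2 Poisson Observations and the Level of the Density

Define $u,h,r,\lambda,\alpha$ by
$$\frac{u^2}{2}=p\log n-\Big(\frac32+p\Big)\log(2p\log n)+\log D,$$
$$u^2=\frac{nL^2h^{2\beta+1}\|U\|^2}{B_*},\qquad r=Lh^\beta,\qquad \lambda=\frac{u^2}{2B_*},\qquad\alpha=Lx_*^{\beta-1}.$$
Let $\bar\Phi$ be the standard normal tail. Substitution gives
$$\frac{c_\beta\bar\Phi(u)}{h}\cdot\frac{e^{\beta-1}}{\alpha\lambda}\to1. \tag{5}$$
Also $r=C_0\psi_n(u^2/(2p\log n))^{\beta p}$. Therefore, for fixed $z$, the event $Z_n>z$ is
$$\|\hat f_n-f\|_\infty>r\Big(1+\frac{(1-p)(z+o(1))}{u^2}\Big), \tag{6}$$
with a deterministic $o(1)$. Below, $c$ and $C$ are positive constants independent of $n$ and $f$.

We shall work with a Poisson process of intensity $\nu g$, where $\nu=n(1+O(n^{-1/3}))$. Around a point $x^\circ$, rescale the signal, the data and the noise:
$$F(t)=\frac{g(x^\circ+ht)}r,\qquad Y(\varphi)=\frac1{\nu hr}\sum_i\varphi\Big(\frac{X_i-x^\circ}h\Big),\qquad \xi(\varphi)=Y(\varphi)-\int\varphi F.$$
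We regard $Y$ and $\xi$ as signed measures, and identify a function with the measure having that density.

**Proposition 1.** *Let $J$ be a fixed bounded interval. Suppose $g=v+O(r)$ on $x^\circ+hJ$, with $v$ in a compact subset of $(0,\infty)$, and put $u_v=u\sqrt{B_*/v}$. Then*
$$P\big(\xi(\varphi)>t\|\varphi\|\,\|U\|\big)=(1+o(1))\,\bar\Phi(tu_v),$$
*uniformly over $0\le t\le C$ and over nonzero $\varphi$ supported in $J$ with $\|\varphi\|_\infty\le u^C\|\varphi\|$.*

*Proof.* We use Cramér's theorem in cumulant form [14, Chapter 2]. It says that if a standardized variable $X$ has $j$-th cumulant at most $j!/\Delta^{j-2}$ in modulus for all $j\ge3$, then $P(X>x)/\bar\Phi(x)\to1$ as $\Delta\to\infty$, uniformly for $0\le x\le\Delta^{1/4}$.

The $j$-th cumulant of $\sum_i\varphi((X_i-x^\circ)/h)$ is $\nu h\int\varphi^j(t)g(x^\circ+ht)\,dt$. So the condition holds with $\Delta=n^c$, and $\xi(\varphi)$ has variance $(1+O(n^{-c}))\|\varphi\|^2\|U\|^2/u_v^2$. $\square$

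Large errors thus occur where $f=B_*-O(1/\lambda)$. The next lemma measures how much room there can be at that level. Its limiting variational problem is of the kind that arises for moment measures [6]. Put
$$\chi(s)=\beta-1+\frac{\beta}{1-\beta}\log\big(1-(1-\beta)\alpha s\big),\qquad 0\le s<s_*=\frac1{(1-\beta)\alpha},$$
so that $\int_0^{s_*}e^\chi=e^{\beta-1}/\alpha$.

**Lemma 1.** *Let $\lambda\to\infty$.*

*(i) Uniformly in $f\in\Sigma$,*
$$\int_0^1e^{\lambda(f-B_*)}\le(1+o(1))\frac{e^{\beta-1}}{\alpha\lambda}.$$

*(ii) Fix $0<s_0<s_*$ and $\varepsilon>0$. For large $\lambda$ there is a function $f_1\ge b$, with Hölder constant $L$, such that*
$$f_1(x)=B_*+\frac{\chi(\lambda x)-\varepsilon}{\lambda}\quad\text{on }[0,s_0/\lambda],\qquad \frac c\lambda\le1-\int_0^1f_1\le\frac C\lambda.$$

*Proof.* (i) Monotone rearrangement preserves $\Sigma$ and the integral, so assume that $f$ is nonincreasing. Then $f(x)\ge f(y)-L(x-y)_+^\beta$ for all $x,y$. Moreover $\int_0^{x_*}f\le\int_0^{x_*}f_*$, because $f\ge f_*$ on $(x_*,1]$. Put $x=x_*\tau$ and use the concavity of $x^\beta$. For any measurable $y:[0,1]\to[0,1]$ this gives
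$$\int_0^1\big(B_*-f(y(\tau))\big)d\tau\ge\alpha\beta\int_0^1\tau^{\beta-1}\min(y(\tau),x_*\tau)\,d\tau. \tag{7}$$
A constant $y$ shows that $B_*-f(y)\ge cy$.

Let $I$ be the integral in (i). We may assume $I\ge c/\lambda$. Put $q=e^{\lambda(f-B_*)}/I$, and define $y(\tau)$ by $\int_{y(\tau)}^1q=\tau$. Since $q(y)\le C\lambda e^{-c\lambda y}$, we have $\lambda y(\tau)\le C\log(C/\tau)$. Replacing the minimum in (7) by $y(\tau)$ therefore changes the right side by $o(1/\lambda)$. After integration by parts, that side becomes $\alpha\int_0^1\tau^\beta/q(y(\tau))\,d\tau$.

Now integrate the identity $\log I=\lambda(f(y)-B_*)-\log q(y)$ along $y(\tau)$. Using $-a/q-\log q\le-1-\log a$, we get
$$\log I\le\int_0^1\big(-1-\log(\lambda\alpha\tau^\beta)\big)d\tau+o(1)=\beta-1-\log(\lambda\alpha)+o(1).$$

(ii) Take
$$f_1(x)=\max\Big\{b,\ \max_{0\le s\le s_0}\Big(B_*+\frac{\chi(s)-\varepsilon}\lambda-L|x-s/\lambda|^\beta\Big)\Big\}.$$
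This has the required form on $[0,s_0/\lambda]$, since $\chi$ is Lipschitz on $[0,s_0]$ and $\beta<1$. The function $\lambda(f_1-f_*)$ is bounded in modulus by $Cx^{\beta-1}$. It tends to zero for $x>x_*$. For $x=x_*\tau<x_*$ it tends to
$$\max_{s\le s_0}\big(\chi(s)+\alpha\beta\tau^{\beta-1}s\big)-\varepsilon\le\beta-1+\beta\log\tau+\frac\beta{1-\beta}(\tau^{\beta-1}-1)-\varepsilon.$$
The right side has integral $-\varepsilon$ over $0<\tau<1$. Dominated convergence completes the proof. $\square$

## 3 Asymptotics of the Minimax Distribution

**Proof of Theorem 1. The upper bound.** Fix $\ell\ge2$ and put $J=[-1,\ell+1]$ and $U_t=U(\cdot-t)$. Let $\varphi_1,\varphi_2,\dots$ be the nonconstant elements of the cosine basis on $J$. On finite signed measures on $J$, taken modulo constant densities, use the metric
$$\operatorname{dist}(\mu,\mu')=\sum_j2^{-j}\min\big(1,|(\mu-\mu')(\varphi_j)|\big).$$
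Let $\mathcal H$ consist of the functions on $J$ with Hölder constant at most 1. It is compact, and convergence in $\mathcal H$ is uniform convergence modulo constants.

Say that $F\in\mathcal H$ has a *cusp* of sign $s=\pm1$ at $x\in[0,\ell]$ if $F-sU_x$ is constant on $[x-1,x+1]$. Its *flip* at $x$ is $F^x=F-2sU_x$, which need not belong to $\mathcal H$. For a function $\Psi\ge0$ on the space of measures, define
$$(\mathcal A\Psi)(F)=\sum_{x\text{ a cusp of }F}\Psi(F^x)\quad\text{for }F\in\mathcal H,\qquad \mathcal A\Psi=0\quad\text{off }\mathcal H.$$

**Lemma 2.** *There is a bounded Lipschitz function $\Psi\ge1$ such that $\mathcal A\Psi\le R\Psi$, where $R=\rho(\ell)+1$.*

*Proof.* On the interval of a cusp at $x$ we have $|F'(y)|=\beta|y-x|^{\beta-1}$. As $\beta<1$, the intervals of two cusps cannot overlap. It follows that a flip neither creates nor destroys cusps.

Consider the functions reachable from $F$ by flips within $\mathcal H$. Let $x_i$ be the cusps at which such a flip occurs, and put $a_i=F(x_i\pm1)$. Both signs occur at $x_i$. Comparing the values $a_i\pm1$ with the value $a_j$ at the near endpoint of cusp $j$ gives (1). Comparing the tips gives (2). Thus the reachable functions form a subgraph of a configuration graph. Counting walks yields $\mathcal A^N1\le C\rho(\ell)^{N-1}$. Fix $N$ with $\mathcal A^N1<R^N$.

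Cusps are 2-separated, and limits of cusps are cusps. Hence $\mathcal A$ preserves the class of bounded nonnegative upper semicontinuous functions. Each function in this class is a decreasing limit of bounded Lipschitz functions.

Start with $g_0=1$. By Dini's argument on the compact set $\mathcal H$, we can choose bounded Lipschitz functions $g_1,\dots,g_{N-1}$ successively so that
$$g_i\ge\mathcal Ag_{i-1},\qquad\mathcal A^{N-i}g_i<R^N.$$
Then $\Psi=\sum_{i=0}^{N-1}R^{-i}g_i$ has the stated properties. $\square$

To define the estimator, retain a Poisson number of observations with mean $\nu=n-n^{2/3}$. Up to a vanishing error in total variation, they form a Poisson process of intensity $\nu f$. The Poisson number can be generated, to the same accuracy, from the ranks of the last $[\sqrt n]$ observations among themselves. No outside randomization is needed.

Cover $[0,1]$, apart from two end intervals of length $O(h)$, by consecutive blocks $x^\circ+h[0,\ell]$ with $x^\circ+hJ\subset[0,1]$. In the coordinates of each block take a grid of mesh $u^{-3/\beta}$. With $K=U/\int U$ and $K_t=K(\cdot-t)$, put
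$$\hat F(t)=Y(K_t)+\frac{1-p}{u^2}A(Y,t),\qquad A(Y,t)=\log\frac{\Psi(Y+U_t)}{\Psi(Y-U_t)} \tag{8}$$
at the grid points. Set $\hat f_n=r\hat F$ there, and extend $\hat f_n$ as a step function. The extension adds at most $ru^{-3}$ to the error, which is immaterial in (6).

On the end intervals use the same mesh, a one-sided kernel $2K1_{[0,1]}$ or $2K1_{[-1,0]}$, and no correction. The rescaled bias is at most $\int K(y)|y|^\beta dy=p<1$. There are $O(u^{3/\beta})$ such grid points. By Proposition 1, the probability that (6) occurs on the end intervals tends to zero.

Fix $z$. Say that a block *fails* if $|\hat F-F|>1+(1-p)z/u^2$ at one of its grid points. For $s=\pm1$ put
$$d_s(t)=\int K(y)\big(|y|^\beta-s(F(t)-F(t+y))\big)dy,\qquad\zeta_s(t)=-\frac{s\,\xi(U_t)}{\|U\|^2}.$$
Here $d_s(t)\ge0$, with equality exactly at cusps of sign $s$. Since $\|U\|^2=(1-p)\int U$, we have
$$s(F(t)-\hat F(t))=p-d_s(t)+(1-p)\big(\zeta_s(t)-sA(Y,t)/u^2\big).$$
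A failure therefore implies that, for some sign $s$ and grid point $t$,
$$\zeta_s(t)>1+d_s(t)+\frac{z+sA(Y,t)}{u^2}. \tag{9}$$

Let $v=f(x^\circ)$, so that $u_v\ge u$. The function $A$ is bounded. If $u_v>u+1$, the block therefore fails with probability at most $\bar\Phi(u)e^{-u/2}$ for large $n$. By (5), all such blocks together contribute $o(1)$.

**Lemma 3.** *Uniformly over $f\in\Sigma$ and over blocks with $u_v\le u+1$,*
$$P(\text{the block fails})\le(R+o(1))\,e^{-z}\bar\Phi(u_v).$$

*Proof.* By compactness it suffices to treat a sequence of blocks whose rescaled signals converge in $\mathcal H$ to some $F_\infty$. Call a probability *negligible* if it is $O(u^{-N}\bar\Phi(u_v))$ for every $N$. A sum of uniformly negligible probabilities over the grid is negligible.

If $d_s(t)>1/u$, the probability of (9) is negligible. The remaining grid points lie within $o(1)$ of cusps of $F_\infty$ with sign $s$. Fix one such cusp $x$, and let $T$ be the set of remaining grid points near it, assumed nonempty. Drop the subscript $s$ and fix $\eta>0$.

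We first identify the correction on the event (9). Suppose that $\zeta(t)>1-C/u^2$ and $\operatorname{dist}(\xi,-sU_t)>\eta$. Then $(-s\xi-U_t)(\varphi)>\eta/2$ for one of finitely many functions $\varphi=\pm\varphi_j$. For $\delta>0$ it follows that
$$-s\xi(U_t+\delta\varphi)>\|U\|^2+\delta\int U_t\varphi+\frac{\delta\eta}2-\frac C{u^2},$$
whereas
$$\|U\|\,\|U_t+\delta\varphi\|\le\|U\|^2+\delta\int U_t\varphi+\frac{\delta^2\|\varphi\|^2}2.$$
With $\delta$ small and fixed, Proposition 1 shows that this event has negligible probability. Outside it, $Y$ is within $\eta+o(1)$ of $F_\infty-sU_x$. So (9) implies $\zeta(t)>\gamma+d(t)$, where
$$\gamma=1+\frac1{u^2}\Big(z+\log\frac{\Psi(F_\infty)}{\Psi(F_\infty^x)}-C\eta\Big).$$

Next we show that $T$ counts as a single point. For $\delta=|t-t'|\le1/2$,
$$\max(d(t),d(t'))\ge c\delta,\qquad\|U_t-U_{t'}\|^2\le C\delta^{1+\beta}. \tag{10}$$
For the first inequality, assume by symmetry that $s=1$, $t'=t+\delta$ and $F(t')\ge F(t)$. Then $F(t)-F(t+y)\le(y-\delta)^\beta$ for $y\ge1/2$, and so $d(t)\ge\beta\delta\int_{1/2}^1K$. For the second, multiply the supremum norm and the $L_1$-norm of $U_t-U_{t'}$.

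Let $t_0$ minimize $d$ on $T$. By (10), $c|t-t_0|\le d(t)\le1/u$ on $T$. Put $m=u^{\beta/2}$. If $\zeta(t)>\gamma+d(t)$ and $\zeta(t_0)\le\gamma-\eta/u^2$, then
$$(1+m)\zeta(t)-m\zeta(t_0)>\gamma+(1+m)d(t)+m\eta/u^2.$$
On the other hand, (10) gives
$$\|(1+m)U_t-mU_{t_0}\|^2=\|U\|^2+m(1+m)\|U_t-U_{t_0}\|^2=\|U\|^2\big(1+o(1)(1+m)d(t)\big).$$
By Proposition 1, this event has probability at most $2\bar\Phi(u_v(\gamma+m\eta/u^2))$, which is negligible.

Up to negligible terms, the contribution of the cusp $x$ is therefore at most
$$P\big(\zeta(t_0)>\gamma-\eta/u^2\big)\le(1+o(1))\,e^{-z+C\eta}\,\bar\Phi(u_v)\frac{\Psi(F_\infty^x)}{\Psi(F_\infty)}.$$
Sum over the cusps, apply Lemma 2, and let $\eta\to0$. $\square$

We have $\bar\Phi(u_v)\le\bar\Phi(u)e^{\lambda(v-B_*)}$, and $\lambda f$ varies by $o(1)$ on a block. By Lemma 1(i), Lemma 3 and (5), the failure probabilities $P_j$ of the blocks satisfy
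$$\sum_jP_j\le\frac{\rho(\ell)+1}{\ell c_\beta}\,e^{-z}+o(1).$$

Each failure event is independent of the family of those belonging to nonadjacent blocks. The Lovász local lemma [1, Lemma 5.1.1] says that no block fails with probability at least $\prod_j(1-y_j)$, provided $0\le y_j<1$ and $P_j\le y_j(1-y_{j-1})(1-y_{j+1})$. Since $\max_jP_j\to0$, we can take $y_j=(1+o(1))P_j$.

Let $\ell=\ell_n\to\infty$ slowly enough, by a diagonal argument over rational $z$. Monotonicity in $z$ then gives one sequence of estimators with
$$\limsup_n\ \sup_{f\in\Sigma}P_f(Z_n>z)\le1-\exp(-e^{-z})\qquad\text{for all }z.$$
Integration against $dw(z)$ proves the upper bound.

**The lower bound.** We first turn configurations into Hölder functions.

**Lemma 4.** *Let a configuration and $\varepsilon>0$ be given, and put $\tilde x_i=(1+\varepsilon)x_i$. There is a compactly supported function $F_0$, bounded by $\max|a_i|$, such that*
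$$F(y)=F_0(y)+\sum_i\omega_i\big(H_i-|y-\tilde x_i|^\beta\big)_+ \tag{11}$$
*has Hölder constant at most 1 whenever $\omega\in\Omega$, $H_i>0$ and $2|H_i-1|\le(1+\varepsilon)^\beta-1$. The bumps in (11) have disjoint supports.*

*Proof.* Put $V_i(y)=(|y-\tilde x_i|^\beta-(1+\varepsilon)^\beta)_+$. For $i\neq j$, concavity and (1) give
$$V_i+V_j\ge(1+\varepsilon)^\beta\big((|x_i-x_j|-1)^\beta-1\big)\ge|a_i-a_j|.$$
Thus the interval $[\max_i(a_i-V_i(y)),\ \min_i(a_i+V_i(y))]$ is nonempty. Let $F_0(y)$ be its point nearest to zero. Then $F_0$ has Hölder constant at most 1, and equals $a_i$ on the support of bump $i$.

Consider the cones $Q_i(y)=a_i+\omega_i(H_i-|y-\tilde x_i|^\beta)$. Off the support of bump $i$, we have $\omega_i(Q_i-F_0)\le0$. By (2) and the bound on the heights, every cone with sign $+$ lies below every cone with sign $-$. Hence
$$F=\max\Big\{\max_{\omega_i=1}Q_i,\ \min\big(F_0,\min_{\omega_j=-1}Q_j\big)\Big\}.$$
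Maxima and minima preserve the Hölder bound. $\square$

Fix $\ell$, $\varepsilon>0$, $s_0<s_*$ and $S>0$. Choose a configuration attaining $\rho(\ell)$. Let $\pi$ be the square of a nonnegative unit principal eigenvector of its graph. With $\omega^i$ denoting a flip of coordinate $i$, and $\pi=0$ off $\Omega$, we have
$$\sum_\omega\sum_i\sqrt{\pi(\omega)\pi(\omega^i)}=\rho(\ell). \tag{12}$$

Define $q$ by $(\ell+q-1)^\beta=\ell^\beta+2$, so that $q=o(\ell)$ as $\ell\to\infty$. Lay out copies of $[0,\ell]$ with this configuration, alternately reflected and separated by gaps of length $q$. Two sites in different copies, coming from $x_i$ and $x_j$, have distance $t\ge|x_i-x_j|+q$. By concavity,
$$(t-1)^\beta\ge|x_i-x_j|^\beta+2\ge|a_i-a_j|+2.$$
The union is therefore a configuration with no sign constraints between copies.

Apply Lemma 4 to this union. Draw the signs from $\pi$, independently in different copies. Take
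$$H_i=1+(1-p)z_i/u^2,$$
where the $z_i$ are uniform on $[-S,S]$, independent of each other and of the signs. The random heights will make one prior serve for all thresholds $z$.

Put $\eta_n=(\log n)^{-2}$ and $d_n=(\log n)^{-3/(1-\beta)}$. Translate $F$ and use as many copies as possible subject to $F(\cdot/h)$ being supported in $[d_n,s_0/\lambda-d_n]$. The support of $F$ extends only a bounded distance beyond the outermost sites. With $f_1$ from Lemma 1(ii), define
$$g=(1-\eta_n)\big(f_1+rF(\cdot/h)\big)+b_n,\qquad f=g\Big/\int_0^1g,$$
where the constant $b_n$ makes the prior mean of $\int g$ equal to one. Then $c/\lambda\le b_n\le C/\lambda$. Independence of the copies gives $\int g=1+O_P(r\sqrt h)$.

We check that $f\in\Sigma$ with probability tending to one. If $|x-y|\le d_n$, either $F(\cdot/h)$ vanishes at both points, or
$$|f_1(x)-f_1(y)|\le C|x-y|=o(\eta_n)|x-y|^\beta.$$
If $|x-y|>d_n$, the increment of $rF(\cdot/h)$ is $O(r)=o(\eta_n)|x-y|^\beta$. So the factor $1-\eta_n$ secures the Hölder bound, and the constant $b_n$ secures $f\ge b$.

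Furthermore $\|f-g\|_\infty=o_P(r/u^2)$. A Poisson process of intensity $\nu g$, with $\nu=n+n^{2/3}$, supplies $n$ observations from $f$ with probability tending to one. It therefore suffices to bound the Bayes probability of estimating $g$, from this process, at all the sites within the tolerance (6). The copies are independent both a priori and a posteriori. Hence the best probability of success is the product of the best probabilities for the single copies.

Consider one copy, on which $g=v+O(r)$ with a deterministic $v=B_*+O(1/\lambda)$. Fix $z$ and $z'$ with $-S<z<z'<S$. Let $\theta=(\omega,z_1,\dots,z_k)$ be the parameter of the copy. Define its partner $\theta^i$ by flipping $\omega_i$ and replacing $z_i$ by $2z'-z_i$, whenever $\pi(\omega)\pi(\omega^i)>0$ and $|2z'-z_i|\le S$. The two intensities differ at site $i$ by
$$2r(1-\eta_n)\big(1+(1-p)z'/u^2\big),$$
which exceeds twice the tolerance. Any estimate thus errs at that site under $\theta$ or under $\theta^i$.

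The rescaled difference of the intensities has norm $2\|U\|(1+(z'+o(1))/u^2)$. Let $\Lambda_i=\log(dP_{\theta^i}/dP_\theta)$. Under $P_\theta$ it is a linear statistic of the Poisson process, with mean $-M^2/2+o(1)$ and standard deviation
$$M=2u_v\big(1+(z'+o(1))/u^2\big).$$
Proposition 1 gives, for bounded $a$,
$$P_\theta(\Lambda_i>a)=(1+o(1))\,e^{-z'-a/2}\,\bar\Phi(u_v).$$
For $a=\pm u$ it gives $e^{\mp u/2+O(1)}\bar\Phi(u_v)$. The same formulas hold for $-\Lambda_i$ under $P_{\theta^i}$. With $E_i=\{|\Lambda_i|\le u\}$, we obtain
$$\int_{E_i}\min\big(\pi(\omega)\,dP_\theta,\ \pi(\omega^i)\,dP_{\theta^i}\big)=(2+o(1))\sqrt{\pi(\omega)\pi(\omega^i)}\;e^{-z'}\bar\Phi(u_v). \tag{13}$$
This is a lower bound for the weighted sum, over the two partners, of the probabilities that $E_i$ occurs together with an error at site $i$.

Under $P_\theta$ the events $E_i$ are independent. Their pairwise intersections therefore have probability $o(\bar\Phi(u_v))$. Apply Bonferroni's inequality and integrate (13) over the heights. The partner map preserves Lebesgue measure, and is defined for a fraction $1-|z'|/S$ of the values of $z_i$. Each pair is counted twice, so by (12) the Bayes probability of failure in this copy is at least
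$$(1+o(1))\,\rho(\ell)\,(1-|z'|/S)\,e^{-z'}\bar\Phi(u_v).$$

For a copy located at $x$, we have $\bar\Phi(u_v)\ge(1+o(1))\bar\Phi(u)e^{\chi(\lambda x)-\varepsilon}$. The copies have spacing $(1+\varepsilon)(\ell+q)h$. Sum over them, use (5), and let $z'\downarrow z$. For every sequence of estimators, the probability averaged over the prior satisfies
$$\liminf_nP(Z_n>z)\ge1-\exp\big(-\vartheta\,(1-|z|/S)_+\,e^{-z}\big),$$
where
$$\vartheta=\frac{\rho(\ell)\,e^{-\varepsilon}}{c_\beta(1+\varepsilon)(\ell+q)}\cdot\frac{\int_0^{s_0}e^\chi}{\int_0^{s_*}e^\chi}.$$
The prior does not depend on $z$. Integrate against $dw(z)$ and use Fatou's lemma. Finally let $S,\ell\to\infty$, $\varepsilon\to0$ and $s_0\to s_*$, so that $\vartheta\to1$. This proves Theorem 1. $\square$

**Remark.** With $\Psi\equiv1$, formula (8) is the kernel estimator of [11] and [12], applied to the Poisson sample with bandwidth $h$. A block contains at most $\ell/2+1$ cusps, so the upper bound holds for it with $1/2$ in place of $c_\beta$.

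This cannot be improved for that estimator. In the definition of $g$, take $F=\sum_iU(\cdot-2i)$. The errors at the tips are then independent, and each exceeds the tolerance with probability $(1+o(1))e^{-z}\bar\Phi(u_v)$. The worst-case limit law of the uncorrected estimator is therefore that of $G+\log(1/(2c_\beta))$. By Theorem 3 below, the shift is positive for every $0<\beta<1$.

Now consider the white noise model
$$dY(x)=f(x)\,dx+\sigma n^{-1/2}dW(x),\qquad 0\le x\le1,$$
where $f$ ranges over all functions with Hölder exponent $\beta$ and constant at most $L$.

**Theorem 2.** *Let $0<\beta<1$, $L>0$ and $\sigma>0$ be known. The assertions of Theorem 1 hold in this model if, in (4), we replace $B_*$ by $\sigma^2$ in $C_0$, replace $3/2+p$ by $1/2+p$, and replace $D$ by*
$$D'=\frac{c_\beta}{\sqrt{2\pi}}\Big(\frac{L^2\|U\|^2}{\sigma^2}\Big)^p.$$

*Proof.* Make the same replacements in the definitions of $u$ and $h$. Then (6) remains valid, and (5) becomes $c_\beta\bar\Phi(u)/h\to1$. Proposition 1 is an identity, with $u_v=u$, and observations on disjoint intervals are independent. For the upper bound, sum Lemma 3 over the $(1+o(1))/(\ell h)$ blocks. For the lower bound, use the prior $f=rF(\cdot/h)$, with copies filling $[0,1]$. Lemma 1, the Poisson sampling and the normalization are not needed. The other steps are unchanged. $\square$

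## 4 The Constant $c_\beta$ and the Critical Exponent

Let $\rho_k$ be the spectral radius of the subgraph of the cube $\{0,1\}^k$ induced by the words with no two adjacent ones. By subadditivity the limit
$$\kappa=\lim_{k\to\infty}\rho_k/k$$
exists. The adjacency matrix is known in physics as the Hamiltonian of the PXP chain [15], and $-\kappa$ is its ground state energy per site. Define $\tau_\beta\in(2^{-1/\beta},1)$ by
$$\tau_\beta^{\,\beta}+(\tau_\beta-2^{-1/\beta})^\beta=\frac32. \tag{14}$$
Equivalently, $t_\beta=2^{1/\beta}\tau_\beta>2$ solves $t^\beta+(t-1)^\beta=3$.

**Theorem 3.** *For every $0<\beta<1$,*
$$\max\Big\{1,\frac{\kappa}{\max(\tau_\beta,3^{-1/2})}\Big\}\ \le\ 2^{1/\beta}c_\beta\ \le\ \min\Big\{2,\max\Big(1,\frac\kappa{\tau_\beta}\Big)\Big\}. \tag{15}$$
*In particular,*
$$c_\beta=2^{-1/\beta}\max(1,\kappa/\tau_\beta)\qquad\text{for }2/5\le\beta<1.$$
*The equation $\tau_\beta=\kappa$ has a unique root $\beta_c$, which lies in $(2/5,1/2)$. We have $c_\beta=2^{-1/\beta}$ if and only if $\beta\ge\beta_c$.*

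**Remark.** If all signs of a configuration are free, its sites are at least $2^{1/\beta}$ apart. Thus $2^{-1/\beta}$ is the best value obtainable from such configurations. We do not evaluate $c_\beta$ for $\beta<2/5$, and we know no closed form for $\kappa$.

Let $\Gamma$ be a path or a cycle with oriented edges, and let an edge $i\to j$ forbid $(\omega_i,\omega_j)=(1,-1)$. Write $\rho(\Gamma)$ for the spectral radius of the graph of allowed sign vectors. Call an orientation *alternating* if every vertex is a source or a sink. Relabeling the signs shows that an alternating path with $k$ vertices has spectral radius $\rho_k$.

**Lemma 5.** *Every oriented path $\Gamma$ with $m$ edges satisfies $\rho(\Gamma)\le1+\kappa m$.*

*Proof.* We use the reflection argument of Kennedy, Lieb and Shastry [10] and the chessboard argument of [8].

Let $V$ be one vertex of a path, or two opposite vertices of an even cycle. It cuts the graph $\Gamma$ into parts $\Gamma_1,\Gamma_2$, both containing $V$. Let $\Gamma_{ii}$ consist of two copies of $\Gamma_i$ glued along $V$. We claim that
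$$2\rho(\Gamma)\le\rho(\Gamma_{11})+\rho(\Gamma_{22}). \tag{16}$$

Extend a unit principal eigenvector by zero to the whole cube. For each sign vector $s$ on $V$, arrange its entries in a matrix $M_s$, with rows indexed by signs on $\Gamma_1\setminus V$ and columns by signs on $\Gamma_2\setminus V$. Let $A_1,A_2$ be the adjacency matrices of these two full cubes, and put
$$P_s=(M_sM_s^T)^{1/2},\qquad Q_s=(M_s^TM_s)^{1/2}.$$
Then
$$\rho(\Gamma)=\sum_s\operatorname{tr}(A_1P_s^2)+\sum_s\operatorname{tr}(A_2Q_s^2)+\sum_{s\sim s'}\operatorname{tr}(M_s^TM_{s'}),$$
where the last sum is over ordered pairs differing in one coordinate.

The families $(P_s)$ and $(Q_s)$ are unit vectors supported on the allowed signs of $\Gamma_{11}$ and $\Gamma_{22}$. Singular value decompositions and the inequality $2xy\le x^2+y^2$ give
$$2\operatorname{tr}(M_s^TM_{s'})\le\operatorname{tr}(P_sP_{s'})+\operatorname{tr}(Q_sQ_{s'}).$$
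So the sum of the two Rayleigh quotients is at least $2\rho(\Gamma)$, which proves (16).

Among the orientations of a cycle with $2N$ edges, take one that maximizes $\rho$. By (16), both of its reflections are also maximizers. Reflecting at the end of an alternating stretch of $j\le N$ edges produces an alternating stretch of $2j$ edges. Repetition shows that the alternating cycle is a maximizer. Hence every oriented cycle with $2N$ edges has spectral radius at most $\rho_{2N}$.

Return to the path, and take for $V$ an end vertex. A single vertex has spectral radius 1, so (16) reads $\rho(\Gamma_{11})-1\ge2(\rho(\Gamma)-1)$. After $j$ such steps we have a path with $2^jm$ edges and spectral radius at least $2^j(\rho(\Gamma)-1)$.

Freezing its two end signs at suitable values lowers the spectral radius by at most 2. Close the path into an even cycle through one new vertex with a frozen sign, orienting the new edges so that the frozen signs are allowed. We obtain
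$$2^j(\rho(\Gamma)-1)\le2+\rho_{2^jm+2}.$$
Divide by $2^j$ and let $j\to\infty$. $\square$

**Proof of Theorem 3. The upper bound.** Take a configuration in $[0,\ell]$. By (1), equal signs never violate a pair constraint in (2). If a pair forbids both mixed patterns, neither of its signs can be flipped. Deleting all such sites does not lower the spectral radius.

Consider two consecutive remaining sites at distance $t$. If both mixed patterns are allowed, then $t\ge2^{1/\beta}$. If just one is allowed, then
$$t^\beta\ge2-|a_i-a_{i+1}|\ge3-(t-1)^\beta,$$
so $t\ge t_\beta$. Drop all constraints between nonconsecutive sites. The graph becomes a Cartesian product of sign graphs of oriented paths, and their spectral radii add. By Lemma 5, each free gap contributes at most 1 and each constrained gap at most $\kappa$. Therefore
$$\rho(\ell)\le1+\ell\max(2^{-1/\beta},\kappa/t_\beta).$$

If $\ell<2^{1/\beta}$, no pair allows both mixed patterns. Then $\Omega$ is totally ordered coordinatewise, its graph is a union of paths, and $\rho(\ell)\le2$. Together with (3), these two estimates give the upper bound in (15).

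**The lower bound.** We already know that $c_\beta\ge2^{-1/\beta}$. Take equally spaced sites with spacing
$$t=2^{1/\beta}\max(\tau_\beta,3^{-1/2}),$$
and let the levels alternate between $0$ and $a=2-t^\beta>0$. Condition (1) holds because $t\ge t_\beta$.

For neighbors, the only forbidden pattern is $+$ at the higher level and $-$ at the lower one. Sites an even number of steps apart are unconstrained, since $2t\ge2^{1/\beta}$. So are sites an odd number of steps apart, other than neighbors, since
$$(3t)^\beta\ge2(\sqrt3\,t)^\beta-t^\beta\ge4-t^\beta=2+a.$$
The constraints are thus those of an alternating path. Hence $c_\beta\ge\kappa/t$, and (15) is proved.

**Location of $\beta_c$.** We show that $3/5\le\kappa<2/3$.

For the first inequality we use a Markov trial vector, as in [13]. Let $\pi$ be the law of the stationary chain on $\{0,1\}$ with transition probabilities $P(0\to1)=1/4$ and $P(1\to0)=1$. Ones have frequency $1/5$, and changing an interior one to zero multiplies $\pi$ by $9/4$. The Rayleigh quotient of $\sqrt\pi$ is therefore $2\cdot\frac32\cdot\frac k5+O(1)$.

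For the second, let $T_i$ be the part of the adjacency matrix that flips coordinate $i$. With the other coordinates fixed, $\frac12T_{i-1}+T_i+\frac12T_{i+1}$ acts on a subset of $\{000,010,100,001,101\}$. On these five words its nonzero eigenvalues solve $x^4-2x^2+\frac12=0$. Its norm is thus at most $(1+2^{-1/2})^{1/2}<4/3$. Summing over $i$ gives $2\kappa<4/3$.

The left side of (14) increases in $\tau$ and decreases in $\beta$. Hence $\tau_\beta$ is continuous and strictly increasing. We have $\tau_{1/2}=25/36>2/3$. At $\beta=2/5$, the left side of (14) equals $1.496\ldots$ for $\tau=3^{-1/2}$ and $1.524\ldots$ for $\tau=3/5$. Consequently
$$3^{-1/2}<\tau_{2/5}<\kappa<\tau_{1/2}.$$
The remaining assertions now follow from (15). $\square$
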